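# A Deterministic Polynomial-Memory Algorithm That Beats Enumeration for Zero-One Programs with Linearly Many Constraints

Claude

*Autonomous unpublished manuscript*

*Implicit enumeration, as developed by Balas and Glover, seeks to avoid most of the $2^m$ solutions of a 0-1 program in $m$ variables while storing very little. We show that both aims can be guaranteed whenever the number of constraints is at most a constant multiple of $m$. Our algorithm is deterministic, uses polynomial memory, and finds the optimum in $(2-\epsilon)^m$ steps, apart from a polynomial factor. Here $\epsilon>0$ depends on the multiple but not on the integer coefficients, which are unrestricted. The objective may be any polynomial of fixed degree, in which case $\epsilon$ also depends on the degree. For the knapsack problem the bound is $1.999^m$. The method combines a quadratic surrogate constraint, a signed sum over rearrangements of the variables, and geometric tests for discarding branches. The savings are small, and no claim of practical efficiency is made.*

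**T**HIS PAPER concerns the problem

$$\text{minimize } b(w),\qquad\text{subject to } wA\ge c,\quad w\in\{0,1\}^m. \tag{1}$$

As in GLOVER [11], $m$ is the number of variables and $n$ the number of constraints. Thus $A$ is an $m\times n$ integer matrix with columns $A_j$, and $c$ is an integer row vector. The objective $b(w)$ is a polynomial with integer coefficients and degree at most $d$; the usual problem has $d=1$. We write $L\ge m$ for the length of the input, and $O^*$ for a bound that omits a factor polynomial in $L$. Logarithms are to base 2.

Glover, building on BALAS [4], chose backtracking for (1) because of its small demands on memory, and added surrogate constraints and tests to cut down the search. He also discussed the trade between memory and computation that more elaborate searches entail. This raises the question whether an exponential saving over complete enumeration can be assured without giving up the small memory.

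Earlier work bearing on this question falls into four groups.

(i) *Tree search* needs little memory, but we know of no bound $(2-\epsilon)^m$ for it on general data. When guided only by linear relaxations it can require exponentially many nodes for a single equation (JEROSLOW [17]).

(ii) *Methods that store large tables* begin with HOROWITZ AND SAHNI [13]. IMPAGLIAZZO, LOVETT, PATURI, AND SCHNEIDER [15] obtained an exponential saving for $n=O(m)$, and CHAN [7] improved its dependence on $n/m$. WILLIAMS treated much larger $n$ [26], and also quadratic objectives with small coefficients [25]. These methods pay for their savings with superpolynomial memory.

(iii) *Methods that depend on the magnitude of the data* include the polynomial-memory algorithm of ROHWEDDER AND WĘGRZYCKI [24]. They give no saving when the coefficients have $m$ digits.

(iv) *Random walks* were used by BANSAL, GARG, NEDERLOF, AND VYAS [6] to solve the knapsack problem in time $O^*(2^{0.86m})$ and polynomial memory. CHEN, JIN, WILLIAMS, AND WU [9] removed their assumption of a random oracle. These algorithms are randomized and can err. For $n$ constraints the bound in [6] has a further factor $L^{O(n)}$, which cancels the saving when $n$ is proportional to $m$.

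We know of no earlier deterministic algorithm with polynomial memory and time $O^*((2-\epsilon)^m)$, even for one constraint and a linear objective. Questions of this kind are surveyed by WOEGINGER [27].†

Our main result (Theorem 6) is a deterministic polynomial-memory algorithm that solves (1), for $n\le\rho m$ and any integer $\rho\ge2$, in time

$$O^*\big(2^{(1-\sigma/\rho^4)m}\big), \tag{2}$$

where $\sigma>0$ depends only on $d$. It also counts the optimal solutions. The case $n=0$ already includes quadratic 0-1 programming and maximum $d$-satisfiability with arbitrary integer weights. Where the methods of groups (ii) and (iv) apply, and their memory or randomness is acceptable, they remain faster.

† Two recent preprints treat neighboring problems. KUTZKOV [18] gives polynomial-memory algorithms for maximum 2-satisfiability. Reference 28 announces subexponential counting for clauses of bounded length; its bound for added linear constraints depends on the magnitude of their coefficients, as in group (iii). Neither is used here.

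## SUMS OF PRODUCTS

Throughout, every algorithm is deterministic and uses memory polynomial in $L$. Functions of $w$ are given by polynomial-time routines, and families of functions have polynomial size.

Suppose the variables are divided into *blocks*. A function *touches* the blocks that appear among its arguments. A *product sum* is an expression $\sum_w\prod_e f_e(w)$ whose factors take Gaussian integer values.

**THEOREM 1.** *For every $D\ge1$ there are $B=B(D)$ and $\epsilon>0$ with the following property. If the $m$ variables form $B$ blocks of equal size, and each factor touches at most $D$ blocks, then the product sum can be computed in time $O^*(2^{(1-\epsilon)m})$.*

Proofs of all results are collected in the appendix. The idea of this one is to divide the factors into several parts, and to let each part exchange certain pairs of digits of $w$ before reading them.

If each part is summed over all its exchanges, the result is symmetric in each pair, and only one ordering of the pair need be visited. This saves time, but introduces false terms in which the parts disagree. The false terms are removed by inclusion and exclusion. We choose the parts so that every disagreement hides a digit from certain factors. A term with many disagreements then has a simpler dependence on its variables, and is cheap for that reason.

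Merging terms and subtracting corrections is the principle of PAN's trilinear aggregation [23], and our use of exchanges was suggested by the sum-of-squares identities of HRUBEŠ [14]. Evaluating different terms of a tensor power in different ways is a device from the study of linear circuits; see [3].

## THE QUADRATIC SURROGATE CONSTRAINT

A linear surrogate constraint ordinarily admits solutions that the original constraints exclude. For a system of equations, the sum of the squared residuals is a surrogate that admits none. Squaring only doubles the number of blocks touched by a term, so Theorem 1 applies once the numbers have been made small.

**THEOREM 2.** *Fix $d\ge1$, and let the variables form $B=B(2d)$ blocks of equal size. Consider a system of equations, each requiring a sum of integer-valued functions to vanish, where each function touches at most $d$ blocks. Its 0-1 solutions can be counted in time $O^*(2^{(1-\epsilon)m})$, where $\epsilon>0$ depends only on $d$.*

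The passage from large numbers to small ones, by carries and squaring, follows references 1 and 2. We choose a modulus one prime at a time, as in reference 8.

Inequalities are handled by rounding. Let $s=s_1+\dots+s_E$, where each $s_e(w)$ is a multiple of $E$ and $|s_e(w)|<2^M$. Any integer inequality $s\ge0$ with $E$ terms can be scaled to this form. For $0\le\ell\le M$ put

$$s^{\ell}=\sum_e\lfloor s_e/2^\ell\rfloor .$$

We call the inequality *undecided at level $\ell$*, for a given $w$, if $-E<s^\ell<0$. Otherwise it is *decided*.

**LEMMA 1.** *(i) The inequality is always decided at level 0. If it is decided at level $\ell$, it is decided at all lower levels, and it holds exactly when $s^\ell\ge0$.*

*(ii) Its solution set is a disjoint union of at most $(M+1)E^2$ sets, each defined by prescribing one or two of the values $s^\ell$.*

Part (ii) is a form of the reduction in reference 20. It disposes of any fixed number of inequalities, but is too costly when their number is proportional to $m$. For that case we select the levels according to the information they reveal, using the next lemma. It adapts an argument of references 16 and 21 to rounded sums.

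**LEMMA 2.** *Let $f:\{0,1\}^h\to\mathbb Z^q$ be obtained by rounding down each coordinate of an affine map. Suppose $f$ takes $\nu$ values, and its most frequent value is taken on a fraction $\beta$ of the points. Then for every integer $K\ge1$,*

$$\log\nu\le K\log(1/\beta)+q\log(K+1)+h\log(1+K^{-1/2}).$$

Thus the rounded sums either take few values, which can be treated one at a time, or take each value rarely, so that few points remain undecided. A dichotomy of this type also underlies reference 6.

**THEOREM 3.** *For every $d$ there are $\delta,\gamma\in(0,1)$ such that the 0-1 points satisfying $b(w)\le b_0$ and at most $\delta m$ linear inequalities can be counted in time $O^*(2^{(1-\gamma)m})$.*

## TESTS FOR DISCARDING BRANCHES

To pass from $\delta m$ constraints to $\rho m$, we shall have to list certain rare points. We do this by a tree search that stops when a chosen set $S$ of $k$ variables remains free. Letting these variables range over $[0,1]$ gives a *face* $F$ of the unit cube.

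There will be more constraints than free variables, so Theorem 3 does not apply directly on $F$. On most faces, however, only a few constraints can hold with equality at the same point. The following theorem, a relative of O'NEIL's bound on the edges cut by one hyperplane [22], gives the needed estimate.

**THEOREM 4.** *Let $v_1,\dots,v_N\in\mathbb R^r$ and $1\le r\le k\le N$. For a set $S$ of $k$ indices put $Z_S=\sum_{i\in S}[-1,1]v_i$. If the $v_i$ with $i\in S$ span $\mathbb R^r$, let*

$$\phi(S)=\max_{z}\ \Pr\Big[\sum_{i\notin S}y_iv_i\in z+Z_S\Big],$$

*where the $y_i$ are independent uniform bits. Otherwise let $\phi(S)=0$. Then the average of $\phi(S)$ over all $S$ is at most $p^r$, where*

$$p=120\,(k/r)(k/N)^{1/3}.$$

Now let $T$ be a set of $t$ constraints, numbered $1,\dots,t$. Let $\mathcal E$ be the set of 0-1 points whose set of violated constraints in $T$ belongs to a given family $\mathcal Q$, recognizable in polynomial time.

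Let $\Theta\ge1$ be an integer of polynomial length that bounds the absolute values of the subdeterminants of $A$. Put $c'_j=c_j-(2\Theta+2)^{-j}$, and let $H_j$ be the hyperplane $wA_j=c'_j$. No 0-1 point lies on $H_j$, and replacing $c_j$ by $c'_j$ changes the status of none. Write $H_I=\bigcap_{j\in I}H_j$, with $H_\emptyset$ the whole space. For $V\subseteq T$ define the *cell*

$$C_V=\{w\in F:\ wA_j\le c'_j\ (j\in V),\quad wA_j\ge c'_j\ (j\in T\setminus V)\}.$$

*Test 1.* If $F$ meets $H_I$ for some set $I$ of $r$ constraints, call $F$ *crowded* and examine all its 0-1 points.

*Test 2.* If $F$ is not crowded, compute for each nonempty cell $C_V$ with $V\in\mathcal Q$ the number

$$\sum_{I:\ C_V\cap H_I\ne\emptyset}(-1)^{|I|}\,N(V,I). \tag{3}$$

Here $N(V,I)$ counts the 0-1 points of $F$ that lie on the side of $H_j$ opposite to $C_V$ for every $j\in I$. If all the numbers (3) are zero, discard $F$. Otherwise examine all its 0-1 points.

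NOTE 1. The sum (3) equals the number of 0-1 points in $C_V$, by an identity of NAIMAN AND WYNN [19] whose proof we include. Every set $I$ in it has fewer than $r$ members, so Theorem 3 applies to each term when $r\le\delta k$.

NOTE 2. Glover's Test 8 removes a single constraint that is nonbinding on the current branch. Formula (3) removes every combination of constraints that cannot bind together in the cell, even when no single constraint can be removed.

**THEOREM 5.** *Let $N=\lfloor m/4\rfloor$, $k\le N$, and $1\le r\le\min(t,\delta k)$. Put $\Delta=(et/r)^r$. Then $\mathcal E$ can be listed without repetition in time*

$$O^*\big(2^{3m/4}\Delta+2^{m-\gamma k}\Delta^2+2^m\Delta p^r+2^k|\mathcal E|\big).$$

## THE COMPLETE ALGORITHM

Let $V(w)$ be the set of constraints of (1) violated by $w$. For an integer $u$ define

$$q(w)=\sum_{I\subseteq V(w),\ |I|\le u}(-1)^{|I|}.$$

Then $q(w)=1$ if $w$ is feasible, and $q(w)=0$ if $1\le|V(w)|\le u$. Only points with more than $u$ violations are counted wrongly. A small group of constraints, standing in for the whole system, excludes nearly all of these.

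The following steps count the feasible points with $b(w)\le b_0$. The parameters are specified in the appendix, and satisfy $u\ge2kg$.

1. Divide the constraints into groups $T_1,\dots,T_g$ of $t$ constraints each. For $j\ge2$ let $\mathcal E_j$ be the set of points that satisfy $T_1$ and violate at least $2k$ members of $T_j$. Choose the groups so that $\sum_j|\mathcal E_j|\le g2^{m-2k}$.

2. Let $X$ be the set of points satisfying $T_1$ and $b(w)\le b_0$. Compute $\sum_{w\in X}q(w)$, using Theorem 3 once for each set $I$ of at most $u$ constraints.

3. List each $\mathcal E_j$ by Theorem 5. Subtract $q(w)$ whenever a listed point $w$ lies in $X$, has more than $u$ violations, and belongs to no earlier $\mathcal E_i$.

The existence of the groups in Step 1 follows from the double-sampling argument used for $\epsilon$-nets [12].

**THEOREM 6.** *For every $d$ there are $\sigma>0$ and a deterministic polynomial-memory algorithm with the following property. Given problem (1) with $n\le\rho m$, where $\rho\ge2$ is an integer, it finds an optimal solution and the number of optimal solutions, or reports infeasibility, within the time bound (2).*

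NOTE 3. The ratio $\rho$ need not be constant. For $n\le m^{5/4-\eta}$, with $0<\eta\le1/4$, the bound is $O^*(2^{m-\Omega(m^{4\eta})})$. We obtain no saving for an arbitrary polynomial number of constraints.

## A VERSION FOR THE KNAPSACK PROBLEM

When the objective is linear and the number of constraints is fixed, the tests are unnecessary. Theorem 1 may also be replaced by a simpler exchange scheme on six blocks, which yields an explicit constant.

**THEOREM 7.** *If $d=1$ and $n$ is fixed, problem (1) can be solved, and its optimal solutions counted, deterministically in polynomial memory and time $O^*(1.999^m)$. This includes the knapsack and subset-sum problems.*

The proof displays the mechanism of Theorem 1 without an induction, and may conveniently be read first.

## EXTENSION TO BOUNDED INTEGER VARIABLES

Suppose each $w_i$ ranges over $0,1,\dots,\alpha_i$, where $\alpha_i\ge1$. Dividing each range into consecutive pairs reduces the problem to 0-1 problems, and an exponential saving is retained.

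**THEOREM 8.** *For fixed $d$ and $n\le\rho m$, with $\rho\ge2$ an integer, the bounded integer problem can be solved deterministically in polynomial memory and time*

$$O^*\Big(2^{-\sigma' m/\rho^4}\prod_i(\alpha_i+1)\Big),$$

*where $\sigma'>0$ depends only on $d$.*

## APPENDIX

### Proofs of Theorems

Every exponentially large family below is generated one member at a time by nested loops or backtracking. Only the current member and running totals of polynomial length are stored. Divisibility conditions on the numbers of variables are met by enumerating a bounded number of variables in advance.

**Proof of Theorem 1.** For $D=1$ take $B=2$; the sum is then a product of two sums of $2^{m/2}$ terms. Let $D\ge2$. We first describe a reduction, and then apply it in an induction.

*The reduction.* A *sector* is a set of $(D+1)D(D-1)$ blocks, each of $N$ variables. We show that there are constants $\theta$ (the reciprocal of an integer) and $\ell_0$, depending only on $D$, for which the following holds with $C=(D+1)^2$.

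> Let $W$ be a product sum in $m'$ variables that include a sector, and let each factor touch at most $D$ blocks of the sector. Let $h$ divide $N$, with $\theta h$ an integer and $N/h\ge\ell_0$. Then $2^{(D+1)h}W$ is a quantity computable in time $O^*(2^{m'-h/2})$, plus a signed sum of at most $2^{Ch+m'-m''}$ product sums in $m''$ variables. In each of these the sector has been replaced by one new block of $\theta N$ variables. A factor touches the new block only if it touched at least two blocks of the sector.

Label the blocks of the sector by the triples $(j;i,i')$ of distinct elements of $\{0,\dots,D\}$. Those with first index $j$ form *team* $j$.

Distribute the factors among parts $0,\dots,D$ as follows. A factor whose only block in the sector is $(j;i,i')$ goes to part $i$. Any other factor goes to a part $i$ such that it touches no block of team $i$; one exists because there are $D+1$ teams. In both cases, no factor of part $i$ touches team $i$.

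Write each block of the sector as $h$ digits of $\ell=N/h$ bits. A *column* $\kappa$ is a team $j$ together with a digit position. Its value $\xi_\kappa$ has one entry $\xi_\kappa(i,i')$ for each block of the team. There are $(D+1)h$ columns. Let $\tau$ be the involution that exchanges the entries $(i,i')$ and $(i',i)$ for all pairs at once.

An *exchange pattern* $s$ gives a bit $s_{\kappa,i}$ for each column $\kappa$ and each part $i$ other than the team of $\kappa$. Let $W(s)$ be the product sum in which the factors of part $i$ read $\tau^{s_{\kappa,i}}\xi_\kappa$ in place of $\xi_\kappa$. Call $\kappa$ *mixed* if its $D$ bits are not all equal.

There are $2^{(D+1)h}$ patterns with no mixed column. For each of them, a change of variables gives $W(s)=W$. Inclusion and exclusion therefore yields

$$2^{(D+1)h}W=\sum_J(-1)^{|J|}\sum_{s:\ \text{all columns of }J\text{ are mixed}}W(s), \tag{4}$$

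where $J$ runs over all sets of columns.

*Terms with $|J|<\theta h$.* Fix $J$ and the bits of $s$ on $J$. The number of such choices is at most $(e(D+1)2^D/\theta)^{\theta h}$.

The remaining bits of $s$ are unrestricted, and each affects only one part. For a given assignment of the variables, the sum over these bits is therefore a product of $D+1$ sums, one for each part. Each of these sums has at most $2^{Dh}$ terms.

This product is unchanged when $\xi_\kappa$ is replaced by $\tau\xi_\kappa$ for any $\kappa\notin J$. For such a column we visit only one value in each orbit of $\tau$, and weight it by the size of the orbit. At most a fraction $2^{-\ell}$ of the values are fixed by $\tau$. Hence the number of evaluations of parts is at most

$$(D+1)2^{Dh}\cdot2^{m'}\Big(\frac{1+2^{-\ell}}2\Big)^{(D+1)h-|J|}\le(D+1)\,2^{m'-h+\theta h}(1+2^{-\ell})^{(D+1)h}.$$

Choose $\theta$ so that $(2e(D+1)2^D/\theta)^\theta\le2^{1/4}$, and $\ell_0\ge C$ so that $(1+2^{-\ell_0})^{D+1}\le2^{1/4}$. All these terms together then cost $O^*(2^{m'-h/2})$.

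*Terms with $|J|\ge\theta h$.* There are at most $2^{Ch}$ pairs $(J,s)$. Fix one. In each column $\kappa\in J$, say of team $j$, choose $i,i'$ with $s_{\kappa,i}=1$ and $s_{\kappa,i'}=0$.

Consider the factors that touch exactly one block of the sector. Those touching $(j;i,i')$ lie in part $i$, and so read the entry $\xi_\kappa(i',i)$. Those touching $(j;i',i)$ lie in part $i'$, and also read $\xi_\kappa(i',i)$. The others read neither entry of this pair. Thus none of these factors reads $\xi_\kappa(i,i')$.

Take these hidden digits from $\theta h$ columns of $J$ as the new block, and fix all other variables of the sector in every possible way. This completes the reduction.

*The induction.* Let $B'$ and $\epsilon'$ be the constants for $\lfloor D/2\rfloor$. Let $B=B'(D+1)D(D-1)$, and divide the blocks, of $N=m/B$ variables each, into $B'$ sectors. Apply the reduction to the sectors in turn, with parameters

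$$h_a=(4C+1)^{a-1}h_1\qquad(a=1,\dots,B').$$

We choose $N/h_{B'}$ to be a constant integer at least $\max(\ell_0,\,4C/(\epsilon'\theta))$, so that $h_1$ is a fixed fraction of $m$.

Since $C(h_1+\dots+h_{a-1})\le h_a/4$, the quantities computed directly at stage $a$ cost $O^*(2^{m-h_a/4})$ in total.

After the last stage there remain $B'$ new blocks, and each factor touches at most $\lfloor D/2\rfloor$ of them. By the induction hypothesis the remaining sums cost

$$O^*\big(2^{2Ch_{B'}+m-\epsilon'\theta N}\big)\le O^*\big(2^{m-\epsilon'\theta N/2}\big).$$

The divisions by powers of 2 required by (4) are exact. This proves the theorem.

**Proof of Theorem 2.** Weight the equations by the powers of a sufficiently large integer, add them, and collect terms by blocks. We obtain one equivalent equation $G=g_1+\dots+g_E=0$. Here $E$ is a constant, each $g_e$ touches at most $d$ blocks, and $|G|<2^M$ with $M$ polynomial in $L$.

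We first count the solutions of $G\equiv0\pmod Q$. Replace each $g_e$ by its residue in $[0,Q)$. The congruence then says that $\sum g_e=jQ$ for a unique $j$ with $0\le j<E$.

Put $s=\lceil\sqrt{\log(2EQ)}\rceil$, and write all numbers with $s$ digits in base $2^s$. Denote digit $i$ of $x$ by $x[i]$. The equation $\sum g_e=jQ$ holds exactly when there are carries $\kappa_i\in\{0,\dots,E-1\}$, with $\kappa_0=\kappa_s=0$, for which

$$R(w):=\sum_{i=0}^{s-1}\Big(\sum_e g_e(w)[i]+\kappa_i-2^s\kappa_{i+1}-(jQ)[i]\Big)^2=0. \tag{5}$$

The carries are then unique. Equation (5) is the surrogate constraint.

Expanding the squares writes $R$ as a sum of $E^2$ functions, each touching at most $2d$ blocks. Moreover $0\le R<P:=sE^24^s$. If $\omega$ is a primitive complex $P$th root of unity, the number of zeros of $R$ is

$$\frac1P\sum_{a=0}^{P-1}\sum_w\omega^{aR(w)}.$$

Each $\omega^{aR(w)}$ is a product of $E^2$ factors of modulus 1. Round each factor to a dyadic complex number with error at most $2^{-m}/(8E^2)$. The total error is at most $1/4$, so the count can be recovered exactly. After scaling, the rounded sums are product sums.

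Summing over $j$ and the carries, we count the solutions of the congruence with $2^{O(s)}$ applications of Theorem 1.

It remains to choose $Q$. Call $w$ *spurious* if $Q$ divides $G(w)\ne0$. Start with $Q=1$. Among the first $2M$ primes, select the one whose least common multiple with $Q$ gives the smallest count, and replace $Q$ by that multiple.

A nonzero value of $G$ has fewer than $M$ prime divisors, so by averaging some prime removes at least half the spurious points. The true solutions contribute equally to every count, so the selected prime does this also. After $m+1$ repetitions no spurious point remains.

Throughout, $s=O(\sqrt{m\log M})$. For any fixed $\eta>0$, the inequality of the arithmetic and geometric means gives $2^{O(s)}\le2^{\eta m}M^{O(1)}$. Taking $\eta$ smaller than the saving in Theorem 1 completes the proof.

**Proof of Lemma 1.** We have $2s^{\ell+1}\le s^\ell\le2s^{\ell+1}+E$. Hence each of the conditions $s^\ell\ge0$ and $s^\ell\le-E$ is inherited by all lower levels. Also $s^0=s$ is a multiple of $E$. This proves (i).

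For (ii), classify the solutions by the largest $\ell\le M$ with $s^\ell\ge0$. The case $\ell=M$ is equivalent to $s^M=0$. A case $\ell<M$ is equivalent to $0\le s^\ell<E$ together with $-E\le s^{\ell+1}<0$.

**Proof of Lemma 2.** Let $G$ be the set on which the most frequent value is taken, and let $G_K$ be the set of sums of $K$ points of $G$. Let $Y$ be the sum of $K$ independent uniform points of $\{0,1\}^h$. Then $\Pr[Y\in G_K]\ge\beta^K$.

Choose one representative $x$ for each value of $f$. If $y\in x+G_K$, then $y$ determines each coordinate of $f(x)$ to within $K+1$ possibilities, because $K+1$ rounding errors in $[0,1)$ are involved. Thus $y$ lies in at most $(K+1)^q$ of the sets $x+G_K$, and

$$\nu\beta^K\le\sum_x\sum_{y\in x+G_K}\Pr[Y=y-x]\le(K+1)^q\sum_{y\in\mathbb Z^h}\max_{x\in\{0,1\}^h}\Pr[Y=y-x].$$

Put $\pi_i=2^{-K}\binom Ki$. The last sum factors over the coordinates, and by unimodality it equals

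$$\Big(\sum_i\max(\pi_i,\pi_{i-1})\Big)^h=(1+\max_i\pi_i)^h\le(1+K^{-1/2})^h.$$

**Proof of Theorem 3.** Take $B$ and $\epsilon\le1/2$ from Theorem 2, noting that $B\ge12$. Divide the variables into $B$ blocks of size $h$. Choose $K,\kappa,K'$ successively so that

$$\log(1+K^{-1/2})\le\epsilon/8,\qquad\kappa=\epsilon/(16K),\qquad\log(1+K'^{-1/2})\le\kappa/4.$$

Let $k$ be the largest multiple of $B$ not exceeding $\kappa h/(8K')$. We take $\delta$ sufficiently small in terms of these constants, and may assume $m$ large. Let $n\le\delta m$ be the number of inequalities.

Write each inequality in the form of Lemma 1, with one affine term per block. Add a level $M+1$, at which all rounded terms are defined to be zero and every inequality is undecided.

For a vector of levels $\lambda=(\lambda_1,\dots,\lambda_n)$, let $f_\lambda(w)$ be the array of all $nB$ rounded terms. Let $\Psi(\lambda)$ be its Shannon entropy for uniform $w$. Lowering one level by one refines the array, and increases $\Psi$ by at most $B$.

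The entropy is a sum over the blocks. By comparing all pairs of assignments within each block, we can compute a value $\tilde\Psi(\lambda)$ within 1 of $\Psi(\lambda)$ in time $O^*(2^{2h})$.

*The tree of levels.* We partition the cube by a binary tree whose nodes carry a pair $(j,\lambda)$. The root has $j=1$ and all levels equal to $M+1$. At every node, each inequality $i$ is undecided at level $\lambda_i$ for all points of the node.

A node is a *thin leaf* if $\tilde\Psi(\lambda)\ge\kappa m$. Otherwise it is a *decided leaf* if $j>n$.

At any other node, let $\mu_j$ be the largest level below $\lambda_j$ whose substitution for $\lambda_j$ increases $\tilde\Psi$ by at least $\delta^{-1/2}$. If there is none, put $\mu_j=0$. The points for which inequality $j$ is decided at level $\mu_j$ pass to a child $(j+1,\lambda)$, and $\mu_j$ is recorded. If $\mu_j>0$, the other points pass to a child with the same $j$ and with $\lambda_j$ replaced by $\mu_j$. If $\mu_j=0$ there are no other points.

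A path has at most $n$ steps of the first kind and $\sqrt\delta\,m+2$ of the second. The tree therefore has at most $2^{3\sqrt\delta m}\le2^{\epsilon k/4}$ nodes.

*Decided leaves.* When $\mu_j$ was recorded, its substitution would have increased $\Psi$ by at most $\delta^{-1/2}+2+B$. This increase is the conditional entropy of the terms of inequality $j$ at level $\mu_j$, given the array current at that time. Conditioning on the finer array at the leaf cannot increase it. Hence

$$\Psi(\mu)\le\kappa m+1+n(\delta^{-1/2}+2+B)\le2\kappa m.$$

The most frequent value of $f_\mu$ has frequency at least $2^{-\Psi(\mu)}$. By Lemma 2, $f_\mu$ takes at most $2^{3\epsilon m/8}$ values. These can be generated in lexicographic order by rescanning the blocks, at cost $O^*(2^h)$ each.

Membership in the leaf is determined by $f_\mu(w)$. Within the leaf, so is the truth of every inequality. For each admissible value we count the points having that value and satisfying $b(w)\le b_0$. Since $b$ is a sum of boundedly many functions touching at most $d$ blocks, Lemma 1(ii) and Theorem 2 apply. The leaf costs $O^*(2^{m-\epsilon m/2})$.

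*Thin leaves.* Some block contributes at least $\kappa h-1$ to $\Psi(\lambda)$, so its rounded terms take at least $2^{\kappa h-1}$ values. By Lemma 2 with $K'$, each value has frequency at most $2^{-\kappa h/(2K')}\le2^{-4k}$.

Let $X_\lambda$ be the set of points for which every inequality $i$ is undecided at level $\lambda_i$. It is the union of the solution sets of at most $B^n\le2^{\epsilon k/2}$ systems of equations, each prescribing the sums of the rounded terms. Given the other blocks, such a system fixes the rounded terms of the distinguished block. Thus $|X_\lambda|\le2^{m-3k}$.

Leave $k/B$ variables free in each block, and fix the rest in all ways. Use Theorem 2 to decide whether each resulting subcube meets $X_\lambda$. Enumerate those that do, checking membership in the leaf and all constraints directly. The cost is $O^*(2^{m-\epsilon k/2}+2^{m-2k})$.

The whole tree thus costs $O^*(2^{m-\epsilon k/4})$, and $k$ is proportional to $m$.

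**Proof of Theorem 4.** We may assume $N\ge27k$, since otherwise $p>1$. Put $K=(N/k)^{2/3}$, so that $Kr<N-r+1$.

For each spanning $S$, the points counted in $\phi(S)$ lie in the interior of $z+2Z_S$. They remain there under a small perturbation of the $v_i$. We may therefore assume that any $r$ of the vectors are independent, provided we prove the bound with $2Z_S$ in place of $Z_S$.

We next choose coordinates in the manner of FORSTER [10]. Over positive definite matrices $P$, maximize

$$\Phi(P)=K\log\det P-\sum_i\log(1+v_i^TPv_i).$$

By compactness there is $\beta>0$ such that every unit vector $x$ has $|x\cdot v_i|\ge\beta$ for at least $N-r+1$ indices. If $\lambda_-$ and $\lambda_+$ are the extreme eigenvalues of $P$, then

$$\Phi(P)\le K\log\lambda_-+K(r-1)\log\lambda_+-(N-r+1)\log(1+\beta^2\lambda_+).$$

This tends to $-\infty$ as $\lambda_+\to\infty$ or $\lambda_-\to0$, so a maximizer exists. Replace $v_i$ by $P^{1/2}v_i$, which changes none of the probabilities. The vanishing of the gradient becomes

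$$\sum_i\frac{v_iv_i^T}{1+|v_i|^2}=K\,\mathrm{Id}. \tag{6}$$

Call $v_i$ *long* if $|v_i|>1$. Taking traces shows that at most $2Kr$ vectors are long.

Suppose $S$ contains $\ell<r$ long vectors. Project onto their orthogonal complement, of dimension $r-\ell$, and denote the images by $v'_i$ and $Z'_S$. Let $X=\sum_{i=1}^Ny_iv'_i$, now including the indices in $S$. The probability to be bounded is at most $\max_z\Pr[X\in z+3Z'_S]$.

Put $\Sigma=\mathrm{Id}+(9k/r)\sum_{i\in S}v'_iv_i'^T$. Every $x\in3Z'_S$ satisfies $x^T\Sigma^{-1}x\le r$. Since $|v'_i|\le1$ for $i\in S$, we also have $\det\Sigma\le(1+9k^2/r^2)^r\le(10k^2/r^2)^r$.

The function $\exp(-x^T\Sigma^{-1}x/2)$ is the characteristic function of a Gaussian distribution whose density is at most $\sqrt{\det\Sigma}$ times the standard density. With $g$ a standard Gaussian vector, it follows that

$$\Pr[X\in z+3Z'_S]\le e^{r/2}\sqrt{\det\Sigma}\ \ \mathbb E\prod_i|\cos(g\cdot v'_i/2)|. \tag{7}$$

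We use the Brascamp–Lieb inequality in BALL's form [5]. If unit vectors $x_i$ and weights $\omega_i>0$ satisfy $\sum\omega_ix_ix_i^T=\mathrm{Id}$, then for nonnegative functions $F_i$,

$$\mathbb E\prod_iF_i(g\cdot x_i)^{\omega_i}\le\prod_i\big(\mathbb E\,F_i(g\cdot x_i)\big)^{\omega_i}.$$

Omit the indices with $v'_i=0$. Put $a_i=|v'_i|$, $x_i=v'_i/a_i$, and $\omega_i=a_i^2/(K(1+|v_i|^2))$. The hypothesis follows from (6). Moreover $\sum\omega_i=r-\ell$ and $\omega_i\le\min(1,a_i^2)/K$.

Take $F_i(x)=|\cos(a_ix/2)|^{1/\omega_i}$. Since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, the integral of $F_i$ over its period $2\pi/a_i$ is at most $2\sqrt{2\pi\omega_i}/a_i$. The standard normal density, summed over translates by this period, is at most $(2\pi)^{-1/2}+a_i/(2\pi)$. Multiplying these bounds gives $\mathbb E F_i\le3/\sqrt K$. Hence (7) is at most

$$\big(3\sqrt{10e}\,k/r\big)^rK^{(\ell-r)/2}.$$

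This bound holds trivially when $\ell\ge r$.

Finally, a random $S$ contains any given $j$ indices with probability at most $(k/N)^j$. Expanding $K^{\ell/2}$ as a product over the long vectors gives

$$\mathbb E\,K^{\ell/2}\le(1+\sqrt K\,k/N)^{2Kr}\le e^{2r}.$$

Since $3\sqrt{10e}\,e^2<120$, the theorem follows.

**Proof of Theorem 5.** *General position.* If a face with free set $S$ meets $H_I$, then the columns $A_j$, $j\in I$, are independent on the rows $S$.

Indeed, otherwise they satisfy a nonzero integer relation with coefficients $|u_j|\le\Theta$. Then $\sum u_jwA_j$ is an integer constant on the face. But $\sum u_jc'_j$ is not an integer, since $0<|\sum u_j(2\Theta+2)^{-j}|<1$.

*Choice of $S$.* We take $S$ among the first $N$ variables. For $|I|=r$, let $v_i$ be row $i$ of $A$ restricted to the columns $I$, for $i\le N$. If the $v_i$ with $i\in S$ do not span, put $\psi_I(S)=0$. Otherwise put

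$$\psi_I(S)=\max_y\ \Pr_{y'}\Big[\sum_{i\le N,\ i\notin S}(y'_i-y_i)v_i\in Z_S\Big],$$

where $y,y'$ are 0-1 vectors and $y'$ is uniform. This is at most the quantity $\phi(S)$ of Theorem 4, and can be computed with $4^N$ linear programs. Trying all $S$, we find in time $O^*(8^N\Delta)$ one with $\sum_I\psi_I(S)\le\Delta p^r$.

Fix the variables beyond the first $N$. If the faces given by $y$ and $y'$ both meet $H_I$, the displayed sum lies in $Z_S$. Together with general position, this shows that at most a fraction $\psi_I(S)$ of the faces meet $H_I$. Enumerating the crowded faces therefore costs $O^*(2^m\Delta p^r)$.

*The cells of an uncrowded face.* Suppose the nonempty cells realized all $2^r$ choices of sides for some $r$ hyperplanes. Taking convex combinations in pairs, one hyperplane at a time, would give a point of $F$ on all of them, which is impossible.

The Sauer–Shelah lemma states that a family of subsets of a $t$-set that realizes all patterns on no $r$-subset has at most $\sum_{j<r}\binom tj$ members. Thus there are at most $\Delta$ nonempty cells. They can be listed by backtracking with linear programming, at polynomial cost per cell.

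*Correctness of (3).* Let $C=C_V$ be nonempty. Let $w$ be a 0-1 point of $F$, and let $J$ be the set of defining inequalities of $C$ that $w$ violates. Its contribution to (3) is

$$\sum_{I\subseteq J,\ C\cap H_I\ne\emptyset}(-1)^{|I|}.$$

This is 1 if $J$ is empty. Otherwise it equals $1-\chi(U)$, where $U=\bigcup_{j\in J}(C\cap H_j)$ and $\chi$ is the Euler characteristic. This follows by inclusion and exclusion, since every nonempty polytope has $\chi=1$.

Write the inequalities of $J$ as $g_j\ge0$. For $y\in C$, the segment from $w$ to $y$ first enters $C$ at

$$w+(y-w)\max_{j\in J}\frac{g_j(w)}{g_j(w)-g_j(y)}.$$

This point lies in $U$, depends continuously on $y$, and equals $y$ when $y\in U$. Thus $U$ is a retract of the convex set $C$. It is contractible, so $\chi(U)=1$ and the contribution is 0.

*Cost.* Test 1 requires at most $\Delta$ linear programs per face. Test 2 requires at most $\Delta^2$ applications of Theorem 3 in $k$ variables. An uncrowded face is enumerated only if it contains a point of $\mathcal E$. These observations account for the remaining terms of the bound.

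**Proof of Theorem 6.** *Parameters.* Put $\Lambda=\log\rho$ and

$$u=\lfloor a_1m/\Lambda\rfloor,\qquad r=\lfloor\sigma m/\rho^4\rfloor,\qquad k=\lceil a_2\Lambda\rceil r,\qquad t=\lceil4\rho mk/u\rceil .$$

The constants $a_1,a_2,\sigma$ depend only on $d$, and are chosen in that order. If $r=0$, complete enumeration meets (2), so assume $r\ge1$.

Choose $a_1$ so small that $2u\le\delta m$ and $\sum_{j\le u}\binom{2\rho m}j\le2^{\gamma m/4}$. The estimate $(2e\rho m/u)^u$ for this sum shows that one choice serves for all $\rho$.

We apply Theorem 5 to sets of $2t$ constraints, so $\Delta^{1/r}=2et/r=O(a_2\rho\Lambda^2)$. Choose $a_2$ so large that $r\le\delta k$ and $\Delta^2\le2^{\gamma k-r}$ for all $\rho$.

With these constants fixed,

$$\Delta^{1/r}p=O(\sigma^{1/3}\Lambda^{10/3}\rho^{-1/3}),\qquad t/u=O(\sigma\Lambda^3\rho^{-3}).$$

Choose $\sigma$ so small that $\Delta^{1/r}p\le1/2$, $t\le u$, and $k+r\le\gamma m/4$.

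Add trivially satisfied constraints until $n=gt$, with $\rho m\le n\le2\rho m$. Then $2kg\le u$.

*Step 1.* For disjoint sets $T,T'$ of $t$ constraints, let $e(T,T')$ count the points that satisfy $T$ and violate at least $2k$ members of $T'$.

Fix a point, choose $T,T'$ uniformly, and condition on their union. If the union contains $v\ge2k$ violated constraints, all of them fall in $T'$ with probability at most $2^{-v}$. Hence the average of $e(T,T')$ is at most $2^{m-2k}$. For a uniformly chosen partition, the expectation of $\sum_{j\ge2}e(T_1,T_j)$ is therefore at most $g2^{m-2k}$.

Choose $T_1,T_2,\dots$ successively so as to minimize the conditional expectation. Given $T_1,\dots,T_i$, this is $\sum_{j=2}^ie(T_1,T_j)$ plus $g-i$ times the average of $e(T_1,T')$ over the $t$-sets $T'$ of unassigned constraints.

Each value of $e$ requires at most $2^t$ applications of Theorem 3, one for each pattern of violations in $T'$. A violated constraint is here the inequality $wA_j\le c_j-1$. Since $\binom nt$ and $2^t$ are at most $2^{\gamma m/4}$, Step 1 costs

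$$O^*\Big(\tbinom nt^2\,2^t\,2^{(1-\gamma)m}\Big)\le O^*\big(2^{(1-\gamma/4)m}\big).$$

*Step 2.* We have

$$\sum_{w\in X}q(w)=\sum_{|I|\le u}(-1)^{|I|}\,\big|\{w\in X:I\subseteq V(w)\}\big|.$$

There are at most $2^{\gamma m/4}$ terms, each involving at most $t+u\le\delta m$ linear inequalities. The cost is $O^*(2^{(1-3\gamma/4)m})$.

*Step 3.* A point of $X$ with more than $u$ violations has at least $2k$ in some group other than $T_1$. It is therefore listed, and its contribution $q(w)=(-1)^u\binom{|V(w)|-1}{u}$ is subtracted exactly once. What remains is the number of feasible points with $b(w)\le b_0$. By the choice of parameters, each of the four terms in Theorem 5 is $O^*(2^{m-r})$.

The count thus takes time $O^*(2^{m-r})$. Binary search on $b_0$ gives the optimal value and the number of optimal solutions. One such solution is found by fixing the variables in turn and recounting, each fixed variable being retained as a dummy so that $m$ is unchanged.

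**Proof of Theorem 7.** Let $m=261h$. Use four blocks $x,y,x',y'$, each of $h$ digits of 64 bits, a block $z$ of $h$ bits, and a block $v$ of $4h$ bits. We compute a product sum having one factor for each pair of blocks.

Let $P$ be the product of the factors on the pairs $xz,xv,yz,zv$. Let $P'$ be the product of those on $x'z,x'v,y'z$. The product $P_0$ of the remaining factors does not touch $z$.

For sets $s,s'$ of digit positions, let $W(s,s')$ be the sum in which $P$ reads $x,y$ with their digits exchanged at the positions in $s$, and $P'$ does the same for $x',y'$ and $s'$. The required sum is

$$W(\emptyset,\emptyset)=\sum_{J,J'}(-1)^{|J|+|J'|}\sum_{s\supseteq J,\ s'\supseteq J'}W(s,s').$$

Suppose $|J|\ge h/16$. The digits of $x$ at the positions in $J$ comprise at least $4h$ bits. They are read only by the factor on $yz$ and by the factors within $x,y,x',y'$. None of these touches $v$. Once everything else is fixed, the sums over these digits and over $v$ therefore separate, and $W(s,s')$ costs $O^*(2^{m-4h})$. The case $|J'|\ge h/16$ is similar. There are $9^h$ quadruples $(J,J',s,s')$, so these terms cost $O^*(2^{m-0.8h})$ in all.

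Suppose instead that $|J|,|J'|<h/16$. There are at most $2^{0.6746h}$ such pairs, by the entropy bound on binomial sums. Group the assignments of $x,y,x',y'$ into classes under exchanges at positions outside $J$ and $J'$, respectively. The inner sum becomes

$$\sum_v\sum_{\text{classes}}\Big(\sum_{\text{members}}P_0\Big)\sum_z\Big(\sum_{s\supseteq J}P\Big)\Big(\sum_{s'\supseteq J'}P'\Big),$$

because the last two sums are constant on each class. There are at most $2^{m-3h+h/8}(1+2^{-64})^{2h}$ choices of $v$ and a class, and each costs $O^*(4^h)$. These terms therefore cost $O^*(2^{m-h/5})$ in all.

The product sum thus takes time $O^*(2^{(1-1/1305)m})$, and $2^{1-1/1305}<1.999$.

For $d=1$, the proof of Theorem 2 uses only an algorithm for such sums. It does not itself need equal blocks, and it loses a factor $2^{\eta m}$ with $\eta$ arbitrarily small. Lemma 1(ii) reduces the $n$ constraints and $b(w)\le b_0$ to polynomially many systems of equations. We optimize as in the proof of Theorem 6.

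**Proof of Theorem 8.** Divide the range of each variable into consecutive pairs and at most one single value. This partitions the integer points into boxes. A box that uses pairs in $m'$ coordinates is a 0-1 problem in $m'$ variables, with an objective of degree at most $d$.

If $m'\ge m/2$, then $n\le2\rho m'$, and Theorem 6 solves the box in time $O^*(2^{m'-\sigma m/(32\rho^4)})$.

The other boxes are enumerated. Each coordinate of a uniformly chosen integer point takes its single value with probability at most $1/3$. By Hoeffding's inequality these boxes contain at most a fraction $e^{-m/18}$ of the points. Summing over the boxes completes the proof.
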